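\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ROA}{\mathcal{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}

\title{The Price of Lipschitz Policies in\\ Safe Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms with stability guarantees search over Lipschitz continuous policies, such as neural networks. In general, no such policy stabilizes all the states from which the system could recover. We determine how much is lost. For general discrete-time dynamics, the best $L$-Lipschitz policy loses a volume of order $1/L$ in the worst case. For control-affine systems with state and input constraints, sampled with a short period $h$, we construct a policy that loses at most $(1+bLh)^{-\tau/h}$. Here $b>0$ is a constant, and $\tau$ is any number below a reaction time that is read off a nonsmooth Lyapunov function. The bound applies to every compact set of recoverable states. It is exponentially small in $L$ when $Lh\le1$, it remains valid for arbitrarily large $L$, and its exponent is optimal over the class of systems. The policy needs a model of accuracy only $(1+Lh)^{-1/2}$, up to a constant factor, and for $Lh\le1$ we show how to learn it safely. In contrast, level-set certificates based on confidence intervals of width $h\eta$ can be forced to lose a volume of order $\eta/L$.
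\end{abstract}

\section{Introduction}

A reinforcement learning algorithm that runs on a physical system should be able to bring the system back to rest. The states from which a policy does so form its \emph{region of attraction}. Berkenkamp et al.~\cite{berk} proposed to enlarge this region during learning, by maximizing a certified level set of a Lyapunov function over the class $\Pi_L$ of $L$-Lipschitz policies. Their exploration guarantee compares the learner to an oracle that is restricted to the same class. The user, however, cares about all the states from which recovery is physically possible. How close can a policy in $\Pi_L$ come to this set?

Consider a vehicle that approaches an obstacle and cannot stop. From some initial positions it must pass on the left, from others on the right, and from those in between it may choose. Under a continuous policy, the position at which it meets the obstacle depends continuously on the initial position. Hence an open set of initial states ends in a collision, although each of them is recoverable. Neither more data nor a better Lyapunov function removes this set. In a nonlinear system, a trajectory may face many such decisions at once or in succession, and interpolating between good actions may also create new attractors.

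In this paper, we show that for control-affine systems all these effects together cost no more than a single decision does. Each sampling period for which the system can afford to remain undecided divides the lost volume by a factor $1+\Theta(Lh)$.

\paragraph{Related work}
The approach of~\cite{berk} has been extended to learned Lyapunov functions~\cite{richards}, to episodic constrained problems~\cite{actsafe}, and to learning without resets~\cite{sage}. The guarantees in~\cite{actsafe,sage} are again relative to a class of continuous or Lipschitz policies.

In \emph{control theory}, obstructions to continuous stabilization are classical~\cite{sussmann,sontag}, and related ones exist for barrier functions~\cite{desa}. For control-affine systems, continuous feedback essentially requires a smooth control Lyapunov function~\cite{artstein}. Controllability provides only a semiconcave one~\cite{rifford02} and a discontinuous feedback~\cite{clss}. Rifford~\cite{rifford05} obtains smooth feedback that stabilizes an open dense set of states. These results do not relate the size of the lost set to the gain.

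\emph{Volume expansion} as a certificate for almost all initial states is due to Rantzer~\cite{rantzer}; see~\cite{vaidya} for discrete time. Controllers can be blended through the corresponding densities~\cite{blend}, and our exponential weights play a similar role. Kunisch and V\'asquez-Varas~\cite{kunisch} derive $L^p$ performance bounds for smooth feedback built from semiconcave value functions in continuous time. A lower bound of order $1/L$ for the one-step defect of a Lipschitz actor across a switch appears in~\cite{switch}. For a single bistable circuit, the exponential decay of the probability of indecision is well known~\cite{kinniment,lamport}. We are not aware of a matching law for general nonlinear control systems.

\paragraph{Our contributions}
We prove that the worst-case price of Lipschitz continuity is $\Theta(1/L)$ for general dynamics. Our main result is the much smaller price for sampled control-affine systems, with the optimal exponent. The attaining policy is explicit. At every gain, its closed loop is injective outside the initial safe set, and each step there either decreases a Lyapunov function or expands volume. This gives a certificate that tolerates model errors far larger than the set it excludes, and a safe learning algorithm that uses only Lipschitz policies.

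\section{Background and Assumptions}

We study a deterministic system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\R^q,\quad u_t\in\U\subset\R^p .
\end{equation}
The set $\U$ is compact and convex with nonempty interior. The state must remain in a bounded open set $\X$ that contains the origin. Vector norms are Euclidean, and $\Pi_L$ is the set of $L$-Lipschitz maps $\R^q\to\U$. The region of attraction $\ROA_\pi$ consists of the initial states whose trajectory under $\pi$ stays in $\X$ and converges to $0$. For a set $\K$ of initial states, the quantity of interest is
\begin{equation}
\operatorname{loss}(\K,L)=\inf_{\pi\in\Pi_L}\vol(\K\setminus\ROA_\pi).
\end{equation}
For a function $v$ we write $\V(c)=\{x: v(x)\le c\}$. An $L$-Lipschitz map from a subset of $\R^q$ to $\U$ extends to an element of $\Pi_L$, by Kirszbraun's theorem followed by projection onto $\U$. We therefore define policies only where they are needed.

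\paragraph{Model assumptions}
All results except Theorem~\ref{thm:general} are stated under the two assumptions of this section.

\begin{assumption}[sampled control-affine dynamics]\label{as:dyn}
For a sampling period $h\in(0,1]$,
\[
f(x,u)=x+hF(x,u)+h^2R_h(x,u),\qquad F(x,u)=a(x)+G(x)u .
\]
The functions $a$, $G$ and $R_h$ are $C^2$. They and their first two derivatives are bounded, uniformly in $h$.
\end{assumption}

This covers the Euler discretization of $\dot x=F(x,u)$. If $a$ and $G$ have three bounded continuous derivatives, it also covers exact sampling with inputs held constant over each period. A state is \emph{recoverable} if some measurable input steers $\dot x=F(x,u)$ from it to the origin, asymptotically and within $\X$. A $C^2$ model $\hat f$ is \emph{$\eta$-accurate} if $\hat f-f$ and its first two derivatives are bounded by $h\eta$ on $\X\times\U$. Thus $\eta$ is the error per unit of time.

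\paragraph{Initial safe policy}
As in~\cite{berk}, we start from a policy that works near the origin.

\begin{assumption}[local stability]\label{as:local}
There are a Lipschitz policy $\pi_0$, a level $c_0>0$, and a $C^2$ function $v_1$ with $v_1(0)=0$ and $v_1>0$ elsewhere, such that $\{v_1\le c_0\}$ is a compact subset of $\X$. For all sufficiently small $h$ and all $x\ne0$ in this set,
\[
\nabla v_1(x)^\top F(x,\pi_0(x))<0\qquad\text{and}\qquad v_1(f(x,\pi_0(x)))<v_1(x).
\]
\end{assumption}

\paragraph{Lyapunov function}
A smooth Lyapunov function cannot describe the choice between left and right. We use \emph{candidates} of the form
\[
v=\min(v_1,\dots,v_m),
\]
where $v_2,\dots,v_m$ are $C^2$ and exceed $c_0$ everywhere. Each piece may represent one maneuver. Only the values on $\X$ matter, so we cut the pieces off to a large constant far from $\X$ and take their first two derivatives to be bounded. Piece $i$ is \emph{active} at $x$ if $v_i(x)=v(x)$. Let
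\[
H(x,\xi)=\min_{u\in\U}\xi^\top F(x,u).
\]
A level $c_1>c_0$ is \emph{admissible with margin} $\alpha>0$ if $\V(c_1)$ is a compact subset of $\X$ and
\begin{equation}\label{eq:margin}
H(x,\nabla v_i(x))\le-\alpha\qquad\text{whenever } c_0/2\le v(x)\le c_1\text{ and }v_i(x)\le v(x)+\alpha .
\end{equation}
By compactness, \eqref{eq:margin} holds for some $\alpha$ as soon as $H(x,\nabla v_i(x))<0$ for all active pieces in this range of levels. Different pieces may require incompatible actions. This is why candidates can capture all recoverable states.

\begin{proposition}\label{prop:exist}
Let $\K$ be a compact set of recoverable states. After rescaling $v_1$ and adjusting $c_0$, there are a candidate $v$, an admissible level $c_1$, and $c\in[c_0,c_1)$ such that $\K\subset\V(c)$.
\end{proposition}

This is a variant of the converse theorem in~\cite{rifford02}. We prove it in Appendix~\ref{app:exist}.

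\paragraph{Reaction time}
Where several pieces are active, a continuous policy may have to let $v$ grow. For $c_0\le c<c_1$, we measure this growth by
\[
\rho=\max\big\{H(x,\xi):\ c\le v(x)\le c_1,\ \xi\in\operatorname{conv}\{\nabla v_i(x): i\text{ active at }x\}\big\}.
\]
The \emph{reaction time} is
\begin{equation}
T=(c_1-c)/\rho,
\end{equation}
with $T=\infty$ if $\rho\le0$. It is the time needed to climb from level $c$ to level $c_1$ at rate $\rho$, and it is always positive.

\section{Theory}

We first treat general dynamics. We then construct a policy for control-affine systems, bound its loss, and show that the exponent of the bound is optimal. Finally, we learn the policy from noisy measurements. All proofs are in Appendix~\ref{app}.

\paragraph{General dynamics}
Without further structure, one can use good actions on small cells and interpolate in thin zones between them. The zones must be placed where few trajectories land.

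\begin{theorem}\label{thm:general}
Let $f$ be continuous and $L_f$-Lipschitz in $x$. Let $v$ be $1$-Lipschitz with $v(0)=0$ and $v>0$ elsewhere, and let $\V(c)$ be a compact subset of $\X$. Let $0<\epsilon\le c_0\le c$. Suppose that a policy $\pi_0\in\Pi_L$ strictly decreases $v$ on $\V(c_0)\setminus\{0\}$, and that $\min_u v(f(x,u))\le v(x)-\epsilon$ whenever $c_0/2\le v(x)\le c$. Then for every probability measure $\mu$ on $\V(c)$ there is $\pi\in\Pi_L$ with
\[
\mu(\V(c)\setminus\ROA_\pi)\le\frac{32\,q^{3/2}(L_f+1)\,c\,\diam\U}{\epsilon^2L}.
\]
Conversely, there is a scalar system $f(x,u)=x+hF(x,u)$, with $F$ not affine in $u$, that satisfies these hypotheses and has $\operatorname{loss}(\V(c),L)\ge1/(4L+4)$ for all $L>0$ and $h\in(0,1]$.
\end{theorem}

Thus, without affinity, faster sampling need not help, since a state can remain in an interpolation zone forever. To improve on the rate $1/L$, a policy must also stabilize nearly all the states that do land in these zones.

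\paragraph{Policy construction}
We return to Assumptions~\ref{as:dyn} and~\ref{as:local}. For $\lambda\ge1$, we smooth the candidate by
\[
v_\lambda=-\frac1\lambda\log\sum_ie^{-\lambda v_i},\qquad
w_i=\frac{e^{-\lambda v_i}}{\sum_je^{-\lambda v_j}},\qquad
\xi=\nabla v_\lambda=\sum_iw_i\nabla v_i .
\]
For a constant $\beta>0$, we smooth the minimization over actions by
\[
\Psi(z)=\int_\U u\,e^{-\beta z^\top u}\,du\Big/\int_\U e^{-\beta z^\top u}\,du .
\]
From the model we compute the matrix $\hat G=h^{-1}(D_x\hat f)^{-1}D_u\hat f$. It expresses the effect of an action as a displacement of the \emph{current} state, as in discrete-time controllability theory~\cite{jakubczyk}. Let $\kappa(x)$ be the solution of
\begin{equation}\label{eq:kappa}
u=\Psi\big(\hat G(x,u)^\top\xi(x)\big).
\end{equation}
The right-hand side is a contraction in $u$ when $h$ and $\eta$ are small. On $\V(c_1)$, our policy is
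\begin{equation}\label{eq:policy}
\pi=(1-\chi)\pi_0+\chi\kappa,\qquad \chi=\min\{1,\max\{0,2v/c_0-1\}\}.
\end{equation}
Its Lipschitz constant is at most $C_1\lambda$ for a constant $C_1\ge1$, so we set $\lambda=L/C_1$.

\paragraph{Region of attraction}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $c_1$ be admissible, let $c_0\le c<c_1$, and let $0<\tau<T$. There are positive constants $\beta,b,h_0,\eta_0,L_0$ with the following property. If
\[
h\le h_0,\qquad L\ge L_0,\qquad \eta\le\eta_0(1+Lh)^{-1/2},
\]
then, for every $\eta$-accurate model, the policy~\eqref{eq:policy} lies in $\Pi_L$ and
\begin{equation}\label{eq:main}
\vol\big(\V(c)\setminus\ROA_\pi\big)\le(1+bLh)^{-\tau/h}.
\end{equation}
Moreover, the states whose trajectories stay in $\V(c_1)$ without converging to $0$ form a null set. If $\rho<0$, the volume in~\eqref{eq:main} is zero.
\end{theorem}

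Proposition~\ref{prop:exist} removes the Lyapunov function from the statement.

\begin{corollary}\label{cor}
For every compact set $\K$ of recoverable states there are $b,\tau>0$ such that $\operatorname{loss}(\K,L)\le(1+bLh)^{-\tau/h}$ for all small $h$ and all large $L$, uniformly in both.
\end{corollary}

For $Lh\le1$ the bound is $e^{-\Omega(L)}$. For fixed $h$ and $L\to\infty$ it is $O(L^{-\tau/h})$.

The proof rests on a dichotomy. If the pieces with substantial weight agree about the effect of the input, then $v_\lambda$ decreases. If they disagree, the policy pushes nearby states apart, and the step multiplies volume by $1+\Omega(Lh)$. A trajectory needs about $T/h$ steps of the second kind in order to fail. Since the closed loop is injective and moves states at bounded speed, only a small volume can be expanded that often.

\paragraph{Lower bounds}
We now make the vehicle of the introduction precise. Let $x=(s,y)$ and $\U=[-1,1]$, and sample exactly the system
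\begin{equation}\label{eq:vehicle}
\dot s=-\phi(s),\qquad \dot y=u .
\end{equation}
Here $\phi$ is smooth, odd and nondecreasing, with $\phi'(0)>0$ and $\phi(s)=1$ for $s\ge1$. For $0<\omega<1/12$, let $\X$ be a large open disc minus the obstacle $[2-\omega,2+\omega]\times[-\omega,\omega]$, and let $\K=[3,3+\omega]\times[-2,2]$.

\begin{theorem}\label{thm:lower}
For this system, the hypotheses of Theorem~\ref{thm:main} hold with $\K\subset\V(c)$ and $T\ge1-11\omega$. For all $h\le\omega$, $L\ge1$ and $\pi\in\Pi_L$:
\begin{enumerate}
\item[(i)] $\vol(\K\setminus\ROA_\pi)\ge2\omega^2(1+Lh)^{-\lceil1/h\rceil}$.
\item[(ii)] If a measurable set $\mathcal I\subset\X$ is forward invariant under $\pi$ for all additive disturbances of norm at most $h\eta$, where $\eta\le1$, then $\vol(\K\setminus\mathcal I)\ge\omega\eta/(2L)$.
\end{enumerate}
\end{theorem}

Taking $\omega$ and $h$ small and letting $L\to\infty$, part (i) shows that $T$ cannot be replaced by $(1+\epsilon)T$ in Theorem~\ref{thm:main}, for any $\epsilon>0$.

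The order of the exponent is not special to this example. Suppose that, for all small $h$, every continuous policy sends the center of some ball of radius $r$ in $\K$ to a distance greater than $r$ from $\X$ within time $t$. The closed loop is $(1+CLh)$-Lipschitz for $L\ge1$, so a ball of radius $r(1+CLh)^{-t/h}$ is lost. Together with Corollary~\ref{cor}, any such obstruction gives
\[
\operatorname{loss}(\K,L)=(1+Lh)^{-\Theta(1/h)} .
\]

Part (ii) concerns certificates such as the one in~\cite{berk}, which require a decrease for every next state in a confidence ball. They prove invariance against disturbances, and a disturbance can steer a whole neighborhood onto a colliding trajectory. Theorem~\ref{thm:main} avoids this limit because it bounds the size of the lost set without locating it.

\paragraph{Collecting measurements}
We use the measurement model of~\cite{berk}. The learner selects $(x,u)$ and observes $f(x,u)$ with independent $\sigma$-sub-Gaussian noise. The measurement is \emph{safe} if $f(x,u)\in\ROA_\pi$ for the current policy $\pi$. The learner knows $\pi_0$, the bounds in Assumption~\ref{as:dyn}, and a candidate $v$, but not which levels are admissible. Algorithm~\ref{alg} raises the level in steps of size $\Delta$.

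\begin{theorem}\label{thm:learn}
Let $c_{\max}>c_0$, let $\V(c_{\max})$ be a compact subset of $\X$, and let all active pieces have nonzero gradient on $\{c_0/2\le v\le c_{\max}\}$. For every $\alpha>0$ and every sufficiently small $\Delta>0$, there are $C,h_0>0$ with the following property. Let $h\le h_0$, $\delta\in(0,1/2)$,
\[
n=C(1+\sigma^2/h^2)\log(1/\delta),\qquad C\log(n/\delta)\le L\le1/h .
\]
Then Algorithm~\ref{alg} takes at most $n$ measurements and, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] all its policies lie in $\Pi_L$ and all measurements are safe;
\item[(ii)] its output $(\pi,c)$ satisfies $\vol(\V(c)\setminus\ROA_\pi)\le e^{-L/C}$;
\item[(iii)] $c>c_1-2\Delta$ for every level $c_1\le c_{\max}$ that is admissible with margin $3\alpha$.
\end{enumerate}
\end{theorem}

The number of measurements does not depend on $L$. Within the stated range, the lost volume can be reduced exponentially without additional data.

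\section{Practical Implementation}

\begin{algorithm}[t]
\caption{Safe learning with a volume certificate}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\pi_0$, candidate $v$ with Lipschitz constant $L_v\ge1$, and $c_{\max},\alpha,\Delta,L$
\STATE Fix affinely independent actions $u^0,\dots,u^p\in\U$, and set $\pi\leftarrow\pi_0$, $c\leftarrow c_0$
\WHILE{$c+2\Delta\le c_{\max}$}
\STATE For each point of a $\Delta$-net of $\V(c-\Delta)$ and each $u^j$, measure $f(x,u^j)$ repeatedly, with $x$ uniform in the ball of radius $\Delta/(2L_v)$ around the point
\STATE Fit smooth functions $\hat a(x),\hat G(x)$ that respect the known Lipschitz bounds
\STATE \textbf{if} \eqref{eq:margin} fails for the fitted model at level $c+2\Delta$ with margin $2\alpha$ \textbf{then} leave the loop
\STATE Let $\pi$ be the policy~\eqref{eq:policy} for this $\hat G$ and $c_1=c+2\Delta$, and set $c\leftarrow c+\Delta$
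\ENDWHILE
\STATE \textbf{return} $(\pi,c)$
\end{algorithmic}
\end{algorithm}

Evaluating the policy requires a softmax over the pieces and the iteration of a contraction. If $\U$ is a box, $\Psi$ acts coordinatewise and has a closed form. No optimization over $\Pi_L$ is needed, and condition~\eqref{eq:margin} does not involve the policy. Hence the work needed to verify it does not grow with $L$.

To lose at most a small volume $\nu$, Theorem~\ref{thm:main} asks for $L=(\nu^{-h/\tau}-1)/(bh)$ and a model accuracy of order $\nu^{h/(2\tau)}$. If $\nu\ge e^{-\tau/h}$, this means $L\le2\log(1/\nu)/(b\tau)$ and constant accuracy. For the vehicle, a level-set certificate needs $L/\eta\ge\omega/(2\nu)$.

The proof also allows $\hat G=G$, which amounts to $\eta=O(h)$ and makes~\eqref{eq:kappa} explicit. This choice is covered up to $L$ of order $h^{-3}$. At larger gains, the factor $(D_x\hat f)^{-1}$ is what guarantees that the closed loop does not fold the state space.

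\section{Conclusion}

We have quantified the cost of restricting safe reinforcement learning to Lipschitz policies. In the worst case, it is of order $1/L$ for general dynamics and $(1+Lh)^{-\Theta(1/h)}$ for sampled control-affine dynamics, where the reaction time gives the optimal exponent. The smaller price is attained by an explicit policy computed from a coarse model.

The guarantee concerns volume, and hence initial distributions with bounded density. It does not certify an individual state. The exponent is optimal over the class of systems, but a given system may admit a larger one, and we have not optimized $b$. Computing a candidate with few pieces in high dimension remains open.

\appendix
\section{Proofs}\label{app}

We use Lyapunov's theorem in the following form. Let $v$ be continuous, with $v(0)=0$ and $v>0$ elsewhere. If a continuous closed loop strictly decreases $v$ on a compact set $\V(c)\subset\X$, except at $0$, then $\V(c)$ lies in its region of attraction.

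\subsection{General dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We build the policy from the top level downwards, using shifted grids as in~\cite{shift}. Put $\gamma=\diam\U/L$, $t_0=c$ and $\mu_0=\mu$.

Suppose that $t_{j-1}>c_0$ and that $\mu_{j-1}$ is a measure of mass at most one on $\V(t_{j-1})$. Draw $t_j$ uniformly from $[t_{j-1}-\epsilon/2,\,t_{j-1}-\epsilon/4]$. Draw a uniformly shifted grid of cubes with side $\ell=\epsilon/(2\sqrt q(L_f+1))$. Layer $j$ is the set $\{t_j<v\le t_{j-1}\}$. Its \emph{core} consists of its points that have $v\ge t_j+\gamma$ and distance at least $\gamma$ from the faces of the cubes. A fixed state lies in the layer but outside the core with probability at most
\[
4\gamma/\epsilon+2q\gamma/\ell\le8q^{3/2}(L_f+1)\gamma/\epsilon .
\]
Fix a draw for which these states have at most this $\mu_{j-1}$-mass, and discard them.

The layer lies in $\{v\ge c_0/2\}$. In each cube that meets the core, pick one core state and apply its minimizing action at all core states of the cube. Since $v(f(x,u))-v(x)$ is $(L_f+1)$-Lipschitz in $x$, this action decreases $v$ by at least $\epsilon/2$. It therefore maps into $\V(t_j)$. Let $\mu_j$ be the image of the mass in the core, plus the mass that was already in $\V(t_j)$.

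After $J\le4c/\epsilon$ layers we have $t_J\le c_0$, and we use $\pi_0$ on $\V(t_J)$. Two states that are governed by different rules are at least $\gamma$ apart, so the policy is $L$-Lipschitz where it is defined. All the mass that was not discarded reaches $\V(t_J)\subset\ROA_\pi$. Summing over the layers gives the bound.

For the converse, let $\U=[-1,1]$, $\X=(-4,4)$, and $F(x,u)=-x\,\psi(u-|x|+2)$. Here $\psi\colon\R\to[0,1]$ is Lipschitz, vanishes on $[-1/4,1/4]$, and equals $1$ outside $(-1,1)$. We obtain $f(x,u)=(1-h)x$ from $u=1$ if $|x|\le2$, and from $u=-1$ if $|x|\ge2$. So the hypotheses hold with $v=|x|$, $\pi_0=1$, $c_0=1$, $c=3$ and $\epsilon=h/2$. For $\pi\in\Pi_L$, the function $\pi(x)-x+2$ is $(L+1)$-Lipschitz, nonnegative at $1$, and nonpositive at $3$. It thus lies in $[-1/4,1/4]$ on a subinterval of $[1,3]$ of length $1/(4L+4)$. All points of this interval are fixed points.
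\end{proof}

\subsection{Decrease or expansion}\label{app:core}

Let $\tilde G=h^{-1}(D_xf)^{-1}D_uf$. For small $h$, Assumption~\ref{as:dyn} gives $\tilde G-G=O(h)$, $D_x\tilde G=O(1)$ and $D_u\tilde G=O(h)$. In this subsection, $c_1$ is admissible with margin $\alpha$, and $\hat G$ is any $C^1$ function on $\R^q\times\U$ with
\begin{equation}\label{eq:G}
\|\hat G-\tilde G\|\le C_0\eta,\qquad\|D_x\hat G\|\le C_0,\qquad\|D_u\hat G\|\le C_0(h+\eta).
\end{equation}

The arguments $z$ of $\Psi$ in~\eqref{eq:kappa} lie in a fixed ball. As $\beta\to\infty$, the function $z^\top\Psi(z)$ decreases to $\min_uz^\top u$. By Dini's theorem, the convergence is uniform on this ball. We fix $\epsilon\in(0,\alpha/8]$ and choose $\beta$ so that the difference is at most $\epsilon$. We have $D\Psi=-M$, where $M$ is $\beta$ times the covariance matrix of a positive density on $\U$. Hence $M$ is symmetric, bounded, and uniformly positive definite on the ball.

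Below, $C$ and $b$ denote large and small positive constants that may change from line to line. They may depend on $\alpha,\beta,C_0,v,\pi_0,\X,\U$ and the bounds in Assumption~\ref{as:dyn}, but not on $h,\eta,\lambda$ or $c_1$. We assume throughout that
\begin{equation}\label{eq:small}
h,\quad\eta,\quad1/\lambda,\quad h\lambda\eta^2\quad\text{are sufficiently small.}
\end{equation}

We have $v-\lambda^{-1}\log m\le v_\lambda\le v$ and
\begin{equation}\label{eq:hess}
\nabla^2v_\lambda=\sum_iw_i\nabla^2v_i-\lambda\Gamma,\qquad
\Gamma=\sum_iw_i(\nabla v_i-\xi)(\nabla v_i-\xi)^\top\succeq0 .
\end{equation}
Let $r=\max_{u\in\U}|u|$ and
\[
S(x)=\tr(G^\top\Gamma G)=\sum_iw_i\,|G^\top(\nabla v_i-\xi)|^2 .
\]
We call a state $x$, and the step taken from it, \emph{undecided} if $r\sqrt{S(x)}>\alpha/4$, and \emph{decided} otherwise. Finally, let $\Phi(x)=f(x,\kappa(x))$.

\begin{lemma}\label{lem:jac}
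Equation~\eqref{eq:kappa} has a unique solution $\kappa$, which is $C^1$ and $C\lambda$-Lipschitz. The map $\Phi$ is a diffeomorphism of $\R^q$, and
\[
\det D\Phi(x)\ge e^{-Ch(1+\lambda\eta^2)}\cdot
\begin{cases}1+bh\lambda&\text{if $x$ is undecided,}\\1&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
The right-hand side of~\eqref{eq:kappa} maps $\U$ into its interior and is $C(h+\eta)$-Lipschitz in $u$. So $\kappa$ exists and is unique, and it is $C^1$ by the implicit function theorem. Differentiating~\eqref{eq:kappa} and using \eqref{eq:G} and~\eqref{eq:hess} gives
\[
A\,D\kappa=\lambda\hat G^\top\Gamma+N,\qquad A=M^{-1}+O(h+\eta),\qquad N=O(1).
\]
In particular, $\|D\kappa\|\le C\lambda$.

By the definition of $\tilde G$, we have $D\Phi=D_xf\,(I_q+h\tilde G\,D\kappa)$. Put
\[
B=A+hN\tilde G,\qquad Y=\sqrt{h\lambda}\,\Gamma^{1/2}\hat G,\qquad Z=\sqrt{h\lambda}\,\Gamma^{1/2}(\tilde G-\hat G).
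\]
Applying the identity $\det(I+PP')=\det(I+P'P)$ twice, we obtain
\[
\det(I_q+h\tilde G\,D\kappa)=\frac{\det\big(B+Y^\top(Y+Z)\big)}{\det A}=\frac{\det B}{\det A}\,\det Q,
\qquad Q=I_q+(Y+Z)B^{-1}Y^\top .
\]
Both $\det D_xf$ and $\det B/\det A$ are at least $e^{-Ch}$. Since $B^{-1}=M+O(h+\eta)$ and $\|Z\|^2\le Ch\lambda\eta^2$, every $\zeta\in\R^q$ satisfies
\[
\zeta^\top Q\zeta\ge|\zeta|^2+2b|Y^\top\zeta|^2-C|Z^\top\zeta|\,|Y^\top\zeta|
\ge(1-Ch\lambda\eta^2)|\zeta|^2+b|Y^\top\zeta|^2 .
\]
The Ostrowski--Taussky inequality~\cite[Sec.~7.8]{horn} states that a real matrix $Q$ with positive definite symmetric part has $\det Q\ge\det\frac12(Q+Q^\top)$. Therefore
\[
\det Q\ge(1-Ch\lambda\eta^2)^q\det(I_q+bYY^\top)\ge e^{-Ch\lambda\eta^2}\big(1+bh\lambda\tr(\hat G^\top\Gamma\hat G)\big).
\]
The trace is nonnegative and equals $S(x)+O(h+\eta)$, so it is bounded away from zero at undecided states. This proves the bound on the determinant.

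Thus $\Phi$ is a local diffeomorphism. It is proper because $|\Phi(x)-x|\le Ch$. By Hadamard's global inverse function theorem, it is a diffeomorphism of $\R^q$.
\end{proof}

Since $\chi$ and $\pi_0$ are Lipschitz and $\U$ is bounded, the policy~\eqref{eq:policy} is $C_1\lambda$-Lipschitz, as claimed.

\begin{lemma}\label{lem:dec}
For all $x$,
\begin{equation}\label{eq:step}
v_\lambda(\Phi(x))-v_\lambda(x)\le h\big(H(x,\xi(x))+2\epsilon\big)\le Ch .
\end{equation}
If $x$ is decided and $c_0/2\le v(x)\le c_1$, the left-hand side is at most $-h\alpha/4$. Moreover, $\V(c_0)\subset\ROA_\pi$.
\end{lemma}

\begin{proof}
Since $\hat G=G+O(h+\eta)$, the choice of $\beta$ gives
\begin{equation}\label{eq:greedy}
\xi^\top F(x,\kappa(x))\le H(x,\xi)+\epsilon+C(h+\eta).
\end{equation}
By~\eqref{eq:hess}, $\nabla^2v_\lambda\preceq CI$ for every $\lambda$. Hence $v_\lambda(\Phi(x))-v_\lambda(x)\le h\,\xi^\top F(x,\kappa(x))+Ch^2$, and~\eqref{eq:step} follows.

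Write $H(x,\xi)=\xi^\top a+\min_u(G^\top\xi)^\top u$. The first term is linear in $\xi$, and the second is $r$-Lipschitz in $G^\top\xi$. By the Cauchy--Schwarz inequality,
\[
H(x,\xi)\le\sum_iw_iH(x,\nabla v_i)+r\sqrt{S(x)} .
\]
The pieces with $v_i>v+\alpha$ have total weight at most $me^{-\lambda\alpha}$. So, by~\eqref{eq:margin}, the sum is at most $-3\alpha/4$ when $c_0/2\le v\le c_1$. At a decided state this gives $H(x,\xi)\le-\alpha/2$, which proves the second claim.

On the compact set $\{c_0/2\le v\le c_0\}$ only $v_1$ is active, so $\xi\to\nabla v_1$ uniformly there as $\lambda\to\infty$. By \eqref{eq:margin} and~\eqref{eq:greedy}, $\nabla v_1^\top F(x,\kappa(x))\le-\alpha/2$ on this set. By Assumption~\ref{as:local}, $\nabla v_1^\top F(x,\pi_0(x))$ also has a negative upper bound there. Since $F$ is affine in $u$, the same holds for $\pi$. Thus one step decreases $v_1$ if $h$ is small. On $\V(c_0/2)$ we have $\pi=\pi_0$. Lyapunov's theorem for $v_1$ proves the last claim.
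\end{proof}

On the set $\mathcal B=\{c_0<v\le c_1\}$, the closed loop of $\pi$ equals $\Phi$. Let $E_k$ be the set of initial states in $\mathcal B$ whose trajectory takes at least $k$ undecided steps before it first lies outside $\mathcal B$.

\begin{lemma}\label{lem:vol}
For all $k\ge1$,
\[
\vol(E_k)\le\exp\big(C(1+kh)(1+\lambda\eta^2)\big)\,(1+bh\lambda)^{-k}.
\]
A state whose trajectory never leaves $\mathcal B$ belongs to every $E_k$.
\end{lemma}

\begin{proof}
The function $v_\lambda$ is bounded on $\mathcal B$, uniformly in $\lambda$. By Lemma~\ref{lem:dec}, a stretch of trajectory in $\mathcal B$ with at most $k$ undecided steps has at most $C(1+kh)/h$ decided steps. This proves the second claim. It also gives an integer $t\le C(1+kh)/h$ such that every trajectory from $E_k$ takes $k$ undecided steps within its first $t$ steps.

Apply $\Phi$ exactly $t$ times to $E_k$, continuing with $\Phi$ even after a trajectory has left $\mathcal B$. By Lemma~\ref{lem:jac}, $\Phi^t$ is injective, and its Jacobian determinant on $E_k$ is at least $e^{-Cht(1+\lambda\eta^2)}(1+bh\lambda)^k$. The image lies within distance $Cht$ of $\X$, so its volume is at most $C(1+ht)^q\le e^{C(1+kh)}$. The change of variables formula completes the proof.
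\end{proof}

\subsection{Region of attraction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a smooth cutoff $\vartheta$ that is supported in $\X$ and equals $1$ near $\V(c_1)$. For the analysis, replace $\hat f$ by $f+\vartheta(\hat f-f)$. This does not change the policy on $\V(c_1)$, and the resulting $\hat G$ satisfies~\eqref{eq:G}.

Choose $\rho'\ge0$ with $\rho'>\rho$ and $\rho'\tau<c_1-c$, taking $\rho'=0$ if $\rho<0$. Apply Appendix~\ref{app:core} with $\epsilon=\min\{\alpha/8,(\rho'-\rho)/3\}$. Since $\lambda=L/C_1$, condition~\eqref{eq:small} holds for suitable $h_0,\eta_0,L_0$.

We claim that $H(x,\xi(x))\le\rho+\epsilon$ on $\{c\le v\le c_1\}$ for all large $\lambda$. Otherwise, take violating states for a sequence $\lambda\to\infty$, and pass to a subsequence along which the states and the weights converge. The limiting weights vanish on the pieces that are inactive at the limiting state. This contradicts the definition of $\rho$. By~\eqref{eq:step}, a step from this set therefore raises $v_\lambda$ by at most $h\rho'$.

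Let $x_0\in\V(c)\setminus\ROA_\pi$. Since $\V(c_0)\subset\ROA_\pi$, its trajectory either stays in $\mathcal B$ forever or leaves $\mathcal B$ into $\{v>c_1\}$. In the first case, $x_0$ lies in every $E_k$. In the second case, consider the last state in $\V(c)$ before the exit. Its successor has $v_\lambda\le c+Ch$, and the exit state has $v_\lambda>c_1-\lambda^{-1}\log m$. Decided steps do not raise $v_\lambda$. Thus the number $j$ of undecided steps in between satisfies
\[
jh\rho'\ge c_1-c-Ch-\lambda^{-1}\log m>\rho'\tau
\]
for small $h_0$ and large $L_0$. If $\rho'=0$ this is impossible, and otherwise $j>\tau/h$. We conclude that
\begin{equation}\label{eq:incl}
\V(c)\setminus\ROA_\pi\subset E_{\lceil\tau/h\rceil}.
\end{equation}

For $k\ge\tau/h$ we have $1+kh\le kh(1+1/\tau)$. With $y=bh\lambda$ and $C'=C(1+1/\tau)$, Lemma~\ref{lem:vol} gives
\[
\vol(E_k)\le\Big(\frac{\exp(C'h(1+\lambda\eta^2))}{1+y}\Big)^k .
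\]
Since $\log\frac{1+y}{1+y/2}\ge\frac{y}{2(1+y)}$, the right-hand side is at most $(1+y/2)^{-k}$ provided that
\[
(1/\lambda+\eta^2)(1+y)=1/\lambda+bh+\eta^2(1+bh\lambda)\le b/(2C').
\]
This holds for suitable $L_0$, $h_0$ and $\eta_0$. Together with~\eqref{eq:incl}, it proves~\eqref{eq:main} after renaming $b$.

Letting $k\to\infty$ shows that $\bigcap_kE_k$ is a null set. It contains all states whose trajectories stay in $\V(c_1)$ without converging. If $\rho<0$, no trajectory from $\V(c)$ exits upwards, so the lost set is null.
\end{proof}

\subsection{Existence of Lyapunov functions}\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Each state in $\K$ can be steered within $\X$ into the open set $\{v_1<c_0/5\}$, and the same input works for nearby states. By compactness, this can be done from all of $\K$ in time at most $t_*$ and inside one compact set $\K'\subset\X$. We enlarge $\K'$ to contain $\{v_1\le c_0\}$. Put $D=t_*+3$, and rescale $v_1$ and $c_0$ so that $c_0=5D$.

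Choose $C^2$ functions $\psi,\varphi$ with values in $[0,1]$ as follows. The function $\psi$ vanishes on $\K'$ and equals $1$ outside a compact set $\K''\subset\X$. The function $\varphi$ vanishes on $\{v_1\le D\}$ and equals $1$ on $\{v_1\ge2D\}$. For a constant $P>D$, define
\[
W(x)=\inf_{t\ge0,\,u(\cdot)}\Big[\int_0^t\big(1+P\psi(x(s))\big)\,ds+P\varphi(x(t))\Big],
\]
where $x(\cdot)$ solves $\dot x=F(x,u)$ from $x$. Then $0\le W\le P$, and $W\le t_*$ on $\K$.

A trajectory that starts at distance $d>0$ from $\K''$ costs at least $P\min\{1,d/\sup|F|\}$. So, for large $P$, the set $\mathcal W=\{W\le t_*+2\}$ lies in a compact subset of $\X$. Only horizons $t\le P$ matter in the infimum, and for these the costs have uniformly bounded first and second derivatives in $x$. Thus $W$ is Lipschitz and semiconcave. In particular, there is $\Lambda$ such that at every point $y$ of differentiability,
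\begin{equation}\label{eq:parab}
W_y(x):=W(y)+\nabla W(y)^\top(x-y)+\Lambda|x-y|^2\ge W(x)+|x-y|^2\qquad\text{for all }x .
\end{equation}

Suppose that such a point has $v_1(y)>2D$ and $W(y)<P$. Nearly optimal trajectories from $y$ cannot stop before they reach $\{v_1<2D\}$. Hence for each small $t$, some input achieves $W(x(t))\le W(y)-t+t^2$. Dividing by $t$ and letting $t\to0$ yields
\begin{equation}\label{eq:hj}
H(y,\nabla W(y))\le-1 .
\end{equation}

Points of differentiability are dense. Choose a finite set $\mathcal Y$ of them such that each $x\in\mathcal W$ is within distance $\gamma$ of $\mathcal Y$. Then $\min_{y\in\mathcal Y}W_y\le W+C\gamma$ on $\mathcal W$. By~\eqref{eq:parab}, any $y$ that attains this minimum at $x\in\mathcal W$ satisfies
\begin{equation}\label{eq:close}
|x-y|+|\nabla W_y(x)-\nabla W(y)|\le C\sqrt\gamma .
\end{equation}
Let $v$ be the minimum of $v_1$ and the functions $4D+W_y$, $y\in\mathcal Y$. Lower $c_0$ to $3D$, and put $c=4D+t_*+1$ and $c_1=c+1<5D$. The new pieces exceed $c_0$, and $\V(c_1)\subset\{v_1\le5D\}\cup\mathcal W$ is a compact subset of $\X$. For small $\gamma$ we have $\K\subset\V(c)$.

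Let $c_0/2\le v(x)\le c_1$. If $v_1$ is active at $x$, then $H(x,\nabla v_1(x))<0$ by Assumption~\ref{as:local}. If $4D+W_y$ is active, then $x\in\mathcal W$ and $v_1(x)\ge4D$. For small $\gamma$, \eqref{eq:close} shows that~\eqref{eq:hj} applies to $y$ and that $H(x,\nabla W_y(x))<0$. Hence $c_1$ is admissible.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\theta(y)=\sqrt{y^2+\omega^2}-\omega$, so that $|y|-\omega\le\theta(y)\le|y|$ and $|\theta'|\le1$. Take $v=\min(v_1,v_+,v_-)$ with
\[
v_1=4s^2+\theta(y),\qquad v_\pm=5+\omega s^2+\theta\big(y\mp(4-s)\big),
\]
and the levels $c_0=1$, $c=6+11\omega$, $c_1=7$. Assumption~\ref{as:local} holds with $\pi_0=-\tanh y$. We have
\[
H(x,\nabla v_1)=-8s\phi(s)-|\theta'(y)|,\qquad
H(x,\nabla v_\pm)=-\phi(s)(2\omega s\pm\theta')-|\theta'|\le-2\omega s\phi(s).
\]
The first expression is negative for $x\ne0$, and the second for $s\ne0$. At $s=0$, the pieces $v_\pm$ are inactive because $\theta(y)\le\theta(y\mp4)+4$.

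On the obstacle, $v_1>7$ and $v_\pm\ge5+\omega(2-\omega)^2+2-3\omega>7$. So the compact set $\V(7)$ lies in $\X$ if the disc is large, and $c_1$ is admissible. On $\K$ we have $v\le5+\omega(3+\omega)^2+1+\omega\le c$. Every piece satisfies $\nabla v_i^\top F(x,0)\le1$, and this inequality passes to convex combinations of gradients. Hence $\rho\le1$ and $T\ge1-11\omega$.

(i) Fix $s_0\in[3,3+\omega]$ and let $k=\lceil1/h\rceil$. Then $s_k=s_0-kh\in[2-\omega,2+\omega]$, whatever the actions are. The map $y_0\mapsto y_k$ is $(1+Lh)^k$-Lipschitz. It moves points by at most $kh\le1+\omega$, so the image of $[-2,2]$ contains $[-\omega,\omega]$. The preimage of $[-\omega,\omega]$ in $[-2,2]$ thus has length at least $2\omega(1+Lh)^{-k}$. These states hit the obstacle. Integrating over $s_0$ gives the bound.

(ii) For the same $s_0$, choose $y_0^*\in[-2,2]$ with $y_k^*=0$, and let $|y_0-y_0^*|\le\eta/(2L)$. While the gap between the two trajectories is at most $\eta/(2L)$, the policy changes it by at most $h\eta/2$ per step. A disturbance of size at most $h\eta$ can cancel this change and reduce the gap by $h\eta/2$, or close it. After $k$ steps the gap is zero, so $(s_0,y_0)\notin\mathcal I$. Such $y_0$ fill a subinterval of $[-2,2]$ of length at least $\eta/(2L)$. Integrate over $s_0$.
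\end{proof}

\subsection{Safe exploration}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Constants $C$ and $b$ do not depend on $\Delta$, while $C_\Delta$ may. We take $h_0$ small compared with $\Delta$. The total number of net points and actions over all rounds is at most $C_\Delta$.

\emph{Model accuracy.} Let $y$ be a measurement of $f(x,u^j)$, with $x$ near the net point $\bar x$. Then $(y-x)/h$ equals $F(\bar x,u^j)+O(\Delta)$ plus $(\sigma/h)$-sub-Gaussian noise. We average $C_\Delta(1+\sigma^2/h^2)\log(1/\delta)$ repetitions. With probability at least $1-\delta/2$, all averages in all rounds are within $C\Delta$ of their targets. Since the $u^j$ are affinely independent, they determine $a(\bar x)$ and $G(\bar x)$ up to $C\Delta$.

In line 5, choose any functions that match these estimates to this tolerance and respect the known Lipschitz bounds. The true functions are one such choice. Then mollify them at scale $\Delta$. The fit has bounded derivatives, and its error at distance $d$ from $\V(c-\Delta)$ is at most $C(\Delta+d)$.

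From any state with $c-\Delta<v\le c+2\Delta$, a move of length $C\Delta$ against the gradient of an active piece leads into $\V(c-\Delta)$. So the error is at most $C\Delta$ on the $\Delta$-neighborhood of $\V(c+2\Delta)$. For small $\Delta$, the test in line 6 therefore passes if the true margin at level $c+2\Delta$ is $3\alpha$, and passing implies a true margin $\alpha$. The first fact gives (iii).

\emph{Lost volume.} Suppose that the test passes. Take a smooth cutoff $\vartheta$ with values in $[0,1]$ that equals $1$ on $\V(c+2\Delta)$, is supported in its $\Delta$-neighborhood, and has $|\nabla\vartheta|\le C/\Delta$. The matrix $\tilde G+\vartheta(\hat G-\tilde G)$ gives the same policy on $\V(c+2\Delta)$. It satisfies~\eqref{eq:G} with $\eta=\Delta$ and with $C_0$ independent of $\Delta$. Since $h\lambda\le1$, Appendix~\ref{app:core} applies, and in particular the new policy lies in $\Pi_L$.

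By Lemma~\ref{lem:dec}, a trajectory from $\V(c+\Delta)$ needs at least
\[
(\Delta-\lambda^{-1}\log m)/(Ch)\ge b\Delta/h
\]
undecided steps to leave $\V(c+2\Delta)$, provided that $\lambda\ge C_\Delta$. Lemma~\ref{lem:vol} with $k=\lceil b\Delta/h\rceil$ gives
\[
\vol\big(\V(c+\Delta)\setminus\ROA_\pi\big)\le\exp\big(C+C\lambda\Delta^2-b\lambda\Delta\big).
\]
For small $\Delta$ and $L\ge C_\Delta$, this is at most $e^{-L/C_\Delta}$. The initial pair $(\pi_0,c_0)$ loses nothing. So (ii) holds for the current pair $(\pi,c)$ in every round.

\emph{Safety.} A measured state has $v(x)\le c-\Delta/2$, so its successor lies in $\V(c)$ for small $h_0$. The state is drawn independently of the current policy, and $f(\cdot,u^j)$ is a diffeomorphism with Jacobian determinant at least $1/2$. The successor therefore has a density bounded by $C_\Delta$. Given accurate estimates in the earlier rounds, each measurement is unsafe with probability at most $C_\Delta e^{-L/C_\Delta}$. For $L\ge C_\Delta\log(n/\delta)$, with a larger constant, this is at most $\delta/(2n)$. A union bound proves (i).
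\end{proof}

\end{document}
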